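# A Short Proof of the Good-Turing Bias Bound for Rank-2 Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chandra, Thangaraj and Rajaraman bounded the bias of the Good-Turing estimator of missing mass for stationary Markov chains whose transition matrix has rank 2. Their bound involves the spectral gap $\beta$, a threshold on the stationary probabilities, and an occupancy tail probability. We give a short, elementary proof that the absolute bias with $n$ samples is at most $1/n+4/(n\beta)$. This implies their theorem in full and removes both the threshold and the tail term. The proof sums one scalar recursion and treats diagonalizable, non-diagonalizable and periodic chains together. A two-state example shows that the order $1/(n\beta)$ cannot be improved.

## I. INTRODUCTION

### A. Preliminaries

Let $X^n=(X_1,\ldots,X_n)$ be a Markov chain on a finite alphabet $\mathcal X$ with transition probability matrix (t.p.m.) $P$. Throughout, the chain is stationary: $X_1$ has a distribution $\pi$ satisfying $\pi P=\pi$. Write $I(\cdot)$ for an indicator and $F_x=\sum_{i=1}^n I(X_i=x)$ for the number of visits to $x$. The missing mass and its Good-Turing estimator [1] are

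$$
M_0\triangleq\sum_{x\in\mathcal X}\pi_x I(F_x=0),\qquad
G_0\triangleq\frac1n\sum_{x\in\mathcal X} I(F_x=1). \tag{1}
$$

When $P$ has rank 2, its eigenvalues, counted with algebraic multiplicity, are $1,\lambda_2,0,\ldots,0$, where $\lambda_2=\operatorname{tr}P-1\in[-1,1]$. As in [2], the *spectral gap* and the *maximum total variation gap* are

$$
\beta\triangleq1-\lambda_2\in[0,2],\qquad
\theta\triangleq\max_{y,y'}\frac12\sum_z|P_{yz}-P_{y'z}|\in[0,1].
$$

## II. PRIOR WORK AND PROBLEM SETTING

For iid samples, the bias $E[G_0-M_0]$ is at most $1/n$ in absolute value [3]. The main theorem of Chandra, Thangaraj and Rajaraman [2, Theorem 1] concerns rank-2 chains. It provides universal constants $c_1,c_2>0$ such that, whenever $1/n<\delta\le\beta/5$,

$$
|E[G_0-M_0]|\le\frac{\delta}{\beta}\Big(c_1+\frac{c_2}{n\beta}\Big)
+2\max_{x:\,\pi_x>\delta,\ P_{xx}\ne\pi_x}\Pr(F_x\le1)+O(1/n). \tag{2}
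$$

We read an empty maximum as zero.

The proof in [2] attaches a $2\times2$ matrix to each state and computes its powers in several cases. It expresses each state's contribution to the bias through the eigenvalues of that matrix, and bounds their separation when $\pi_x\le\delta$. Heavier states produce the tail term, and non-diagonalizable t.p.m.s need a parallel computation. The same authors' later paper [4] is also spectral. As its abstract describes, it works with the Perron eigenvalue of $P$ with one column set to zero, and places the minimax rate for diagonalizable rank-2 chains between the orders $1/(n\beta)$ and $1/(n\beta^5)$.

For general mixing chains, Pananjady, Muthukumar and Thangaraj [5] and Skorski [6] analyze estimators that leave out a window of samples. Those guarantees concern modified estimators and require a finite mixing time, whereas (2) concerns $G_0$ itself and includes periodic chains.

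Our aim is to prove (2) without the spectral computations. We borrow the following elementary ideas, and prove what we use of them.

- The identity (6) below is the standard one behind Kac's return-time formula [7]. Both it and the factorization at a single visit in (8) are used in [2]. Its consequence (7) is applied to missing mass in [6, Lemma 1].
- The rows of a rank-2 t.p.m. are mixtures of two extreme rows. This is the familiar reason that a nonnegative matrix of rank 2 has nonnegative rank 2 [8].
- Tracking the maximum minus the minimum of a function under a transition matrix is the classical method for proving that a Markov chain converges.

What we add is to bound the bias by the maximum minus the minimum of the probability of *avoiding* a state. In rank 2, this difference satisfies a first-order recursion, which can be summed without being solved.

## III. RESULTS

**Theorem 1.** *For a stationary Markov chain with a rank-2 t.p.m. and $\beta>0$, and for every $n\ge1$,*

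$$
|E[G_0-M_0]|\le\frac1n+\frac{4\theta}{n\beta}\le\frac1n+\frac{4}{n\beta}. \tag{3}
$$

The theorem of [2] follows at once.

**Corollary 2.** *For a stationary Markov chain with a rank-2 t.p.m. and $1/n<\delta\le\beta/5$, the bound (2) holds with $c_1=4$, any $c_2>0$, and $1/n$ in place of $O(1/n)$. It remains true when the tail term is deleted.*

The bounds in Corollaries 2 and 3 of [2] each contain the terms $c_1/(n\beta)+O(1/n)$. They too follow from (3), with no concentration inequality. We illustrate (3) on three types of chains.

*Weakly connected chains:* The three families in [2, Table I] have $\beta=\Theta(n^{\kappa-1})$, where $\kappa\le1$ measures connectivity. The corollaries of [2] require $\kappa>2/3$ or $\kappa>3/4$, and give a rate no better than $n^{-1/2}$. Theorem 1 gives $O(n^{-\kappa})$ for every $\kappa\in(0,1]$. At $\kappa=1$, this agrees with the rate observed in the simulations of [2].

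*Periodic chains:* If $\lambda_2=-1$, then $\beta=2$ and the absolute bias is at most $3/n$.

*A chain attaining the order $1/(n\beta)$:* For $2/n\le\beta\le1/12$, let

$$
P=\begin{bmatrix}1-1/n&1/n\\ \beta-1/n&1-\beta+1/n\end{bmatrix}.
$$

This t.p.m. has rank 2 and spectral gap $\beta$, and $\pi_2=1/(n\beta)\le1/2$. State 2 is missed with probability $\pi_1(1-1/n)^{n-1}\ge1/(2e)$. Since $n\ge24$, the two states cannot both occur exactly once, so $G_0\le1/n\le1/(12n\beta)$. Hence

$$
E[M_0-G_0]\ge\Big(\frac1{2e}-\frac1{12}\Big)\frac1{n\beta}>\frac1{10\,n\beta}.
$$

## IV. PROOFS OF THE RESULTS

### A. Theorem 1

For $x,y\in\mathcal X$ and $k\ge0$, let $h^x_k(y)$ be the probability that the chain started at $y$ avoids $x$ in its next $k$ steps. The starting position is not counted, and $h^x_0\equiv1$. The dependence on the starting state is measured by

$$
w^x_k\triangleq\max_y h^x_k(y)-\min_y h^x_k(y).
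$$

The first lemma holds for every rank. Only the second uses rank 2.

**Lemma 3.** *For any stationary Markov chain and any $x\in\mathcal X$,*

$$
\Big|\frac1n\Pr(F_x=1)-\pi_x\Pr(F_x=0)\Big|\le\frac{\pi_x}{n}\Big(1+2\sum_{k=0}^{n-1}w^x_k\Big).
$$

**Lemma 4.** *If $P$ has rank 2 and $\beta>0$, then*

$$
\sum_{x\in\mathcal X}\pi_x\sum_{k=0}^{n-1}w^x_k\le\frac{2\theta}{\beta}.
$$

Both lemmas are proved in Section V. By (1), the bias is the sum over $x$ of the expression inside the absolute value in Lemma 3. Summing that lemma over $x$ and applying Lemma 4 gives (3). ∎

### B. Corollary 2

The hypothesis gives $\beta>0$ and $4/(n\beta)<4\delta/\beta$. By (3), the absolute bias is at most $4\delta/\beta+1/n$. The other terms in (2) are nonnegative. ∎

## V. PROOFS OF LEMMAS

Fix $x$ and omit the superscript. Conditioning on the first step gives

$$
h_{k+1}(y)=\sum_{z\ne x}P_{yz}h_k(z). \tag{4}
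$$

To avoid $x$ for $i+j$ steps, the chain must avoid it for $i$ steps, and then for $j$ more from wherever it has arrived. By the Markov property,

$$
h_i(y)\min h_j\le h_{i+j}(y)\le h_i(y)\max h_j. \tag{5}
$$

Let $q_k\triangleq\sum_y\pi_yh_k(y)$. By stationarity, this is the probability that any given $k$ consecutive samples avoid $x$. Therefore $q_k-q_{k+1}$ is the probability that, among $k+1$ consecutive samples, the last is the only one equal to $x$. It is equally the probability that the first is the only one equal to $x$. That is,

$$
\Pr(X_1,\ldots,X_k\ne x,\ X_{k+1}=x)=q_k-q_{k+1}=\pi_xh_k(x). \tag{6}
$$

Summing over $k$ gives

$$
\pi_x\sum_{k=0}^{n-1}h_k(x)=1-q_n\le1. \tag{7}
$$

### A. Lemma 3

If $x$ occurs exactly once, there are $i\ge0$ samples before it and $j\ge0$ after it, with $i+j=n-1$. By (6) and the Markov property,

$$
\Pr(F_x=1)=\pi_x\sum_{i+j=n-1}h_i(x)h_j(x). \tag{8}
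$$

Since $q_i$ is an average of $h_i$, we have $|h_i(x)-q_i|\le w_i$. Averaging (5) over $y\sim\pi$ gives $|q_ih_j(x)-q_{i+j}|\le q_iw_j\le w_j$. As $0\le h_j(x)\le1$, it follows that

$$
|h_i(x)h_j(x)-q_{n-1}|\le w_i+w_j\qquad(i+j=n-1).
$$

Applying this to the $n$ terms of (8),

$$
\Big|\frac1n\Pr(F_x=1)-\pi_xq_{n-1}\Big|\le\frac{2\pi_x}{n}\sum_{k=0}^{n-1}w_k .
$$

Finally, $h_k(x)$ is nonincreasing in $k$, so (6) and (7) give $0\le q_{n-1}-q_n=\pi_xh_{n-1}(x)\le1/n$. Replacing $q_{n-1}$ by $q_n=\Pr(F_x=0)$ therefore costs at most $\pi_x/n$. ∎

### B. Lemma 4

The rows of $P$ span a two-dimensional space and each sums to 1, so they lie on a line. Let $a$ and $b$ index the two extreme rows on this line, and put $d_z\triangleq P_{az}-P_{bz}$. Then there are $t_y\in[0,1]$ with

$$
P_{yz}=P_{bz}+t_yd_z\qquad(y,z\in\mathcal X). \tag{9}
$$

The row sums, the definition of $\theta$, and the trace of (9) give, respectively,

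$$
\sum_zd_z=0,\qquad\sum_z|d_z|=2\theta,\qquad\sum_zt_zd_z=\lambda_2. \tag{10}
$$

Interchanging $a$ and $b$ replaces $d_z$ by $-d_z$ and $t_y$ by $1-t_y$, and leaves $|d_x|$ unchanged. For our fixed $x$, we may thus assume $d_x\le0$. By (4) and (9),

$$
h_k(y)=h_k(b)+t_y\big(h_k(a)-h_k(b)\big) \tag{11}
$$

for $k\ge1$, and this holds trivially for $k=0$.

**Claim:** $h_k(a)\ge h_k(b)$ for all $k\ge0$.

The case $k=0$ is trivial, and $h_1(a)-h_1(b)=-d_x\ge0$. Suppose the claim holds for some $k\ge1$. Then (11) shows that $\max h_k=h_k(a)$ and $\min h_1=h_1(b)$. Two applications of (5) give

$$
h_{k+1}(b)\le h_1(b)\max h_k=h_k(a)\min h_1\le h_{k+1}(a),
$$

which proves the claim by induction.

By the claim and (11), we have $w_k=h_k(a)-h_k(b)$ and $h_k(z)=h_k(b)+t_zw_k$. Hence (4) and (10) give

$$
w_{k+1}=\sum_zd_zh_k(z)-d_xh_k(x)=\lambda_2w_k+|d_x|\,h_k(x). \tag{12}
$$

Summing (12) over $0\le k\le n-1$ and using $w_0=0$,

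$$
\beta\sum_{k=0}^{n-1}w_k+w_n=|d_x|\sum_{k=0}^{n-1}h_k(x).
$$

Drop $w_n\ge0$, multiply by $\pi_x/\beta$, and apply (7) to obtain

$$
\pi_x\sum_{k=0}^{n-1}w_k\le\frac{|d_x|}{\beta}.
$$

By (10), the right side sums over $x$ to $2\theta/\beta$. ∎
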